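# A SHORT PROOF OF WEAK CONVERGENCE FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS, MONOTONE MAPPINGS AND PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jung's weak convergence theorem for a generalized mixed equilibrium problem, a variational inequality for a continuous monotone mapping, and the fixed point problem for a continuous pseudocontractive self-mapping in a Hilbert space. As in that theorem, the bifunction satisfies the four standard conditions, the problems have a common solution, and the resolvent parameters stay away from zero. The averaging weights need only lie in $[0,b]$ with $b<1$. Convergence is derived from one inequality for resolvents, and the existence of the resolvents is proved by an elementary induction.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* generalized mixed equilibrium problem, monotone mapping, pseudocontractive mapping, resolvent, metric projection, weak convergence.

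## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$, $B:C\to H$ and $\varphi:C\to\mathbb R$, the generalized mixed equilibrium problem of Peng and Yao [11] asks for a point $u\in C$ with

$$\Theta(u,y)+\langle Bu,y-u\rangle+\varphi(y)-\varphi(u)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $GMEP(\Theta,\varphi,B)$ for its solution set. The choice $B=0$, $\varphi=0$ gives the equilibrium problem, with solution set $EP(\Theta)$. The choice $\Theta=0$, $\varphi=0$ gives the variational inequality, with solution set $VI(C,B)$.

We call $F:C\to H$ *monotone* when $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$, and we call $T:C\to C$ *pseudocontractive* when $I-T$ is monotone. The fixed points of $T$ form the set $Fix(T)$.

In 2003, Takahashi and Toyoda [14] proved a weak convergence theorem for a variational inequality coupled with a nonexpansive mapping. In 2007, Tada and Takahashi [13] did so for an equilibrium problem. In 2015, Jung [8, Theorem 3.1] treated $GMEP(\Theta,\varphi,B)\cap VI(C,F)\cap Fix(T)$ for continuous monotone $B,F$ and continuous pseudocontractive $T$. His proof has seven steps, including a separate limiting argument for each of the three problems. It relies on three resolvent lemmas, a lemma of Schu [12], a lemma from [14] and Opial's condition [10].

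The shortest other route known to us goes through general theory. One passes from bifunctions to maximal monotone operators, as in Aoyama, Kimura and Takahashi [1], and applies the theorem of Combettes and Yamada [6, Theorem 3.5] on products of averaged operators. One then uses the weak–strong closedness of maximal monotone graphs and the theorem on projections of Fejér monotone sequences (see [3, Fact 2.1]).

In this paper, we prove Jung's theorem without invoking any of these results. Inequality (2.3) below, obtained by adding two defining inequalities, gives the descent estimate and places the weak cluster points in all three solution sets. One further estimate gives both the weak convergence of the iterates and the strong convergence of their projections. We also prove that the algorithm is well defined, without a KKM or minimax theorem. Our contribution is the economy of the argument; the origins of its ideas are listed in Remark 3.3.

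## 2. Preliminaries and lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We take only the following textbook facts for granted.

- A nonempty closed convex set $D\subset H$ has a nearest point map $P_D$.
- Bounded closed convex sets are weakly compact, and bounded sequences have weakly convergent subsequences.
- A lower semicontinuous convex function $C\to\mathbb R$ has a continuous affine minorant.

The standard conditions on a bifunction $G:C\times C\to\mathbb R$ are that, for all $u,y,z\in C$,

(A1) $G(u,u)=0$;

(A2) $G(u,y)+G(y,u)\le0$;

(A3) $\limsup_{t\downarrow0}G((1-t)u+tz,y)\le G(u,y)$;

(A4) $G(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** *Let $\Theta$ satisfy* (A1)–(A4)*, let $A:C\to H$ be continuous and monotone, and let $\psi:C\to\mathbb R$ be convex and lower semicontinuous. Then*

$$G(u,y)=\Theta(u,y)+\langle Au,y-u\rangle+\psi(y)-\psi(u)$$

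*satisfies* (A1)–(A4).

*Proof.* Conditions (A1) and (A4) are immediate. Condition (A2) follows from $G(u,y)+G(y,u)\le-\langle Au-Ay,u-y\rangle$. Condition (A3) holds because the terms added to $\Theta$ are upper semicontinuous in $u$. □

The next lemma serves only to show that the mappings in the algorithm are defined on all of $H$.

**Lemma 2.2.** *Let $G$ satisfy* (A1)–(A4)*, and let $r>0$ and $x\in H$. Then some $u\in C$ satisfies*

$$G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

*Proof.* Call the left side $g(u,y)$. By Lemma 2.1 with $Au=(u-x)/r$, the bifunction $g$ satisfies (A1)–(A4). For $y\in C$, define a convex lower semicontinuous function on $C$ by

$$h_y(u)=G(y,u)+\frac1r\langle u-y,u-x\rangle=g(y,u)+\frac1r\|u-y\|^2.$$

By (A2) for $G$,

$$g(y,u)\le h_y(u)\le-g(u,y). \tag{2.2}$$

We claim that for each nonempty finite $Y\subset C$, the functions $h_y$, $y\in Y$, are simultaneously nonpositive at some point of $\operatorname{conv}Y$. Since $h_y(y)=0$, this holds when $|Y|=1$, and we use induction on $|Y|$. Let $v$ minimize $\max_{y\in Y}h_y$ on the compact set $\operatorname{conv}Y$, with minimum value $\mu$. The convex function $g(v,\cdot)$ vanishes at $v$, so it is nonnegative at some $y_0\in Y$. Thus $h_{y_0}(v)\le0$ by (2.2). Let $w$ be the point given by the claim for $Y\setminus\{y_0\}$. Evaluating at $(1-t)v+tw$ and using convexity, we get

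$$\mu\le\max\{(1-t)\mu,\ t\,h_{y_0}(w)\},\quad 0<t<1.$$

If $\mu>0$, this fails for small $t$. The claim follows.

The sets $\{u\in C:h_y(u)\le0\}$ are closed and convex. They are bounded because $G(y,\cdot)$ has a continuous affine minorant. Hence they are weakly compact, and by the claim they have a common point $u$. By (2.2), $g(\cdot,u)\le0$ on $C$. For $y\in C$, $0<t<1$ and $y_t=(1-t)u+ty$, it follows that

$$0=g(y_t,y_t)\le(1-t)g(y_t,u)+t\,g(y_t,y)\le t\,g(y_t,y).$$

Dividing by $t$ and applying (A3) gives $g(u,y)\ge0$. □

**Lemma 2.3.** *Let $G$ satisfy* (A1)–(A4)*. If $u$ and $u'$ solve* (2.1) *for the data $(r,x)$ and $(r',x')$, respectively, then*

$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},\ u-u'\Big\rangle\ge0. \tag{2.3}$$

*Consequently,* (2.1) *has exactly one solution, the resolvent $J_rx$. Moreover:*

(i) *$p\in EP(G)$ if and only if $J_rp=p$;*

(ii) *$\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2$ for $x\in H$ and $p\in EP(G)$;*

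(iii) *$EP(G)$ is closed and convex.*

*Proof.* Test the inequality for $u$ at $u'$ and the inequality for $u'$ at $u$. Adding them and using (A2) gives (2.3). For $(r',x')=(r,x)$, it forces $u=u'$.

Assertion (i) is (2.1) with $u=x=p$. For $p\in EP(G)$, taking $x'=u'=p$ in (2.3) gives

$$\langle x-J_rx,\ J_rx-p\rangle\ge0,\quad\forall x\in H, \tag{2.4}$$

which is (ii) after expanding the squares. Conversely, if $p\in H$ satisfies (2.4), the choice $x=p$ gives $J_rp=p$. So $EP(G)$ is described by the affine inequalities (2.4) in $p$, which proves (iii). □

## 3. Iterative algorithms

The following hypotheses are in force in this section:

- $\Theta:C\times C\to\mathbb R$ satisfies (A1)–(A4);
- $\varphi:C\to\mathbb R$ is convex and lower semicontinuous;
- $B,F:C\to H$ are continuous and monotone;
- $T:C\to C$ is continuous and pseudocontractive;
- $\Omega:=GMEP(\Theta,\varphi,B)\cap VI(C,F)\cap Fix(T)$ is nonempty.

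By Lemma 2.1, conditions (A1)–(A4) hold for each of

$$\begin{aligned}
G_1(u,y)&=\Theta(u,y)+\langle Bu,y-u\rangle+\varphi(y)-\varphi(u),\\
G_2(u,y)&=\langle Fu,y-u\rangle,\\
G_3(u,y)&=\langle u-Tu,y-u\rangle.
\end{aligned}$$

By definition, $EP(G_1)=GMEP(\Theta,\varphi,B)$ and $EP(G_2)=VI(C,F)$. Testing at $y=Tu\in C$ shows that $EP(G_3)=Fix(T)$. Thus $\Omega=\bigcap_iEP(G_i)$ is closed and convex by Lemma 2.3(iii).

Let $J_r^i$ be the resolvent of $G_i$. Then $J_r^1,J_r^2,J_r^3$ are the mappings $K_r,F_r,T_r$ of [8]. For the first two this is the definition. The point $u=T_rx$ is defined there by

$$\langle Tu,y-u\rangle-\frac1r\langle y-u,(1+r)u-x\rangle\le0,\quad\forall y\in C,$$

which is (2.1) for $G_3$ multiplied by $-1$.

**Algorithm 3.1.** Take $\{\alpha_n\}\subset[0,b]$ with $b<1$, and $\{r_n\}\subset(0,\infty)$ with $\liminf_{n\to\infty}r_n>0$. Starting from any $x_1\in C$, set

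$$u_n=K_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}u_n,\quad n\ge1.$$

This is the algorithm of [8], except that we do not require a positive lower bound on $\alpha_n$.

**Theorem 3.1.** *Under the hypotheses of this section, there is $z\in\Omega$ such that the sequences of Algorithm 3.1 satisfy $x_n\rightharpoonup z$, $u_n\rightharpoonup z$ and $P_\Omega x_n\to z$.*

*Proof.* Put $v_n^0=x_n$ and $v_n^i=J^i_{r_n}v_n^{i-1}$ for $i=1,2,3$. In particular, $u_n=v_n^1$.

**Step 1.** We show that $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$, and that $v_n^i-v_n^{i-1}\to0$. The convexity of $\|\cdot\|^2$ and three applications of Lemma 2.3(ii) give

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|v_n^3-p\|^2\\
&\le\|x_n-p\|^2-(1-b)\sum_{i=1}^3\|v_n^i-v_n^{i-1}\|^2.
\end{aligned}$$

Since $\Omega\ne\emptyset$ and $b<1$, both assertions follow. In particular, $\{x_n\}$ is bounded.

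**Step 2.** We show that if $x_{n_j}\rightharpoonup z$, then $z\in\Omega$. Fix $i$ and put $w=J_1^iz$. By (2.3),

$$\Big\langle\frac{v_n^{i-1}-v_n^i}{r_n}-(z-w),\ v_n^i-w\Big\rangle\ge0.$$

By Step 1 and $\liminf r_n>0$, the fraction tends strongly to $0$. Step 1 also gives $v_{n_j}^i\rightharpoonup z$. In the limit along $\{n_j\}$ we obtain $-\|z-w\|^2\ge0$. So $J_1^iz=z$, that is, $z\in EP(G_i)$.

**Step 3.** We show that if $x_{n_j}\rightharpoonup z$, then $p_n:=P_\Omega x_n\to z$. By Steps 1 and 2, $d=\lim_n\|x_n-z\|$ exists, and for $n_j\ge n$,

$$\|x_{n_j}-p_n\|^2\le\|x_n-p_n\|^2\le\|x_n-z\|^2.$$

Expand the left side as $\|(x_{n_j}-z)+(z-p_n)\|^2$. As $j\to\infty$ with $n$ fixed, it tends to $d^2+\|z-p_n\|^2$. Hence

$$\|z-p_n\|^2\le\|x_n-z\|^2-d^2\to0\quad\text{as }n\to\infty.$$

The bounded sequence $\{x_n\}$ has a weak cluster point $z$. By Step 3 it has only one, namely $\lim_np_n$. Therefore $x_n\rightharpoonup z$, and $u_n\rightharpoonup z$ by Step 1. □

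Corollaries 3.2–3.8 of [8] follow by taking $C=H$ or by setting some of $\varphi,B,F$ equal to zero. We record one case.

**Corollary 3.2.** *Let $\Theta$, $T$, $\{\alpha_n\}$ and $\{r_n\}$ be as above, and suppose that $D=EP(\Theta)\cap Fix(T)$ is nonempty. Let $J_r$ be the resolvent of $\Theta$, let $x_1\in C$, and set*

$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}u_n.$$

*Then $\{P_Dx_n\}$ converges strongly, and its limit is the weak limit of both $\{x_n\}$ and $\{u_n\}$.*

*Proof.* Take $\varphi=0$ and $B=F=0$ in Theorem 3.1. Then $VI(C,F)=C$, and $F_r$ fixes every point of $C$. □

**Remark 3.3.** 1) Once the resolvents are known to exist, Lemma 2.3 and the three steps above use no property of the bifunctions other than (A2). The same proof covers any finite family of bifunctions satisfying (A1)–(A4) and having a common solution. Each may have its own resolvent parameters, provided they are bounded away from zero.

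2) The ideas used above have the following sources.

(i) Absorbing $B$ and $\varphi$ into one bifunction, and treating $F$ and $I-T$ as bifunctions, are the devices behind the resolvent lemmas of Zhang [16] and Zegeye [15].

(ii) The statement of Lemma 2.2 is due to Blum and Oettli [4], and the properties of $J_r$ in Lemma 2.3 appear in Combettes and Hirstoaga [5]. Our induction is modelled on the elementary proof of the KKM principle for convex sets by Granas and Lassonde [7]. The final segment argument in Lemma 2.2 goes back to Minty [9].

(iii) Inequality (2.3) expresses the monotonicity of the operator attached to a bifunction in [1]. Step 2 is the classical weak–strong closedness argument, tested at the single point $J_1^iz$. The telescoping in Step 1 is standard; compare [6].

(iv) The conclusion of Step 3 is a known property of Fejér monotone sequences [3, Fact 2.1]. The expansion used there also underlies Opial's condition and the theory of asymptotic centers; see [2, Fact 3.3]. Applying it at the moving point $p_n$ makes it unnecessary to prove that $\{p_n\}$ is Cauchy, to compare two cluster points, or to identify the two limits afterwards.
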